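# Matching the KL Lower Bound in Active Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Bradley–Terry labels are needed to determine the preferred response in each of $n$ pairs with $d$-dimensional features. Zhao and Jun (2026) proved a lower bound of order $T^\star\log(1/\delta)$, where $T^\star$ is a Kullback–Leibler characteristic of the instance. Their upper bound loses a factor logarithmic in the inverse margin and a factor exponential in the largest logit. It also needs a warm-up of order at least $d^2/\kappa_0$, where the smallest label variance $\kappa_0$ must be known. We give an algorithm that knows nothing about the parameter and uses
$$O\Big(T^\star\log\frac n\delta+T^\star\log\log\Big(e+\frac{\kappa_0T^\star}{d}\Big)+\frac d{\kappa_0}\log 2n\Big)$$
labels in expectation, with an absolute constant, on every instance and for every $\delta\le1/4$. The terms containing $T^\star$ are necessary up to constants, and the last term is necessary up to logarithmic factors. A simpler algorithm based on convex optimization also improves the earlier high-probability bound on every instance, up to an absolute constant.

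## 1 Introduction

Reward models for language-model alignment are fitted to human comparisons of responses. Since comparisons are expensive, one would like to know how many a given pool of response pairs really requires.

Zhao and Jun (2026) posed this question as a sign-identification problem in a logistic model. They showed that every $\delta$-PAC strategy needs $T^\star\log(1/(2.4\delta))$ labels in expectation. With probability $1-\delta$, their elimination algorithm uses
$$O\Big(\ell^*\,\overline{\log}\,(\rho^*+\rho_0)+\frac{d\,\gamma(d)}{\kappa_0}\,\overline{\log}+\ell^*d^2\Big)\tag{1}$$
labels. Here $\rho^*$ is a Fisher-information analogue of $T^\star$, $\rho_0$ is a further design cost, and $\gamma(d)\ge d+\log(1/\delta)$. The number of phases is $\ell^*\asymp\log(e+1/\Delta)$, where $\Delta$ is the smallest margin, and $\overline{\log}\asymp\log(n\ell^*/\delta)$.

Three gaps separate (1) from the lower bound. The leading term carries the factor $\ell^*$. The ratio $\rho^*/T^\star$ can be exponential in the largest logit. Finally, the warm-up is quadratic both in $d$ and in $\log(1/\delta)$, and it takes $\kappa_0$ as an input.

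We close all three gaps. Write $\ell_\circ=\log(e+\kappa_0T^\star/d)$, which is $O(\ell^*)$. Our contributions are the following.

- **A convex-design algorithm.** With probability $1-\delta$ it uses $O\big((\min\{\rho^*,T^\star\}+d/\kappa_0)\log(n\ell_\circ/\delta)\big)$ labels (Theorems 1 and 2).
- **The main result.** A second algorithm uses $O\big(T^\star\log(n\ell_\circ/\delta)+(d/\kappa_0)\log 2n\big)$ labels in expectation (Theorem 3). Neither algorithm needs $\kappa_0$ or a bound on the logits.
- **Lower bounds for the remaining terms.** In the worst case, $T^\star\log n$ and $T^\star\log\ell_\circ$ are unavoidable. There are also pools with $T^\star=O(d)$ on which every strategy needs $\Omega\big(d/(\kappa_0\log^2\kappa_0^{-1})\big)$ labels (Theorem 4).

**Notation.** An *allocation* is a vector $w\in[0,\infty)^{\mathcal Z}$ indexed by the arms, and $|w|=\sum_xw_x$. Products and inequalities between allocations are entrywise. We put $V(w)=\sum_xw_xxx^\top$, $\|v\|_A^2=v^\top Av$ and $\|v\|_{\mathcal Z}=\max_{z\in\mathcal Z}|z^\top v|$. The letter $C$ denotes an absolute constant that may change from line to line. The absolute constants $C_1,C_2,C_3$ are fixed.

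## 2 Related Work

The closest work is Zhao and Jun (2026), which builds on the phased designs of Fiez et al. (2019) and Jun et al. (2021). A factor $\log(1/\Delta)$ already appears in the linear and combinatorial results of Chen et al. (2017), Fiez et al. (2019) and Katz-Samuels et al. (2020).

Tracking and game-based methods attain the exact leading constant as $\delta\to0$ in several bandit models (Garivier and Kaufmann, 2016; Degenne et al., 2020). For logistic feedback, Rivera and Tewari (2024) obtain an asymptotic bound of order $\log^2(1/\delta)$. Zeng et al. (2026) obtain an almost-sure asymptotic bound for best-arm identification, using a known norm bound and a design-based characteristic. We give up the exact constant and control every term at finite $\delta$.

Mason et al. (2022) traced the $d^2$ warm-up to the bias of maximum likelihood and conjectured that bias correction could lower it to $d^{4/3}$. They also gave an adaptive warm-up that is cheaper on favorable pools. A $d^2$ warm-up still appears in recent work on multinomial logit models (Lee and Oh, 2026). Our warm-up is linear in $d$. For best-arm identification, Jun et al. (2021) showed that some dependence on $1/\kappa_0$ is unavoidable.

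We borrow the following tools.

- Unbiased estimation by inverse binomial sampling is due to DeGroot (1959); see Mendo (2025) for log odds. Our version uses the classical exponential-race description of Luce's model (Yellott, 1977).
- The spanner in Lemma 2 is from Bhaskara et al. (2023).
- Our designs use proportional fairness (Kelly et al., 1998) and stable lotteries (Cheng et al., 2020; Jiang et al., 2020). We combine them with boosting (Freund and Schapire, 1997), which Hopkins et al. (2020) applied to noiseless point location.
- Exploring at constant confidence and then verifying follows Karnin (2016) and Chen et al. (2017).

## 3 Preliminaries

Each response pair is represented by an arm $z\in\mathcal Z\subset\mathbb R^d$, and $|\mathcal Z|=n$. We may assume that $\mathcal Z$ spans $\mathbb R^d$. Each query of $z$ returns an independent binary label with mean $\psi(u_z)$, where $u_z=z^\top\theta^*\ne0$ and $\psi(u)=1/(1+e^{-u})$. Put $\nu_z=\psi'(u_z)$, $\kappa_0=\min_z\nu_z$ and $\Delta=\min_z|u_z|$.

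**Definition 1.** A strategy is *$\delta$-PAC* if, for every such $\theta^*$, it stops almost surely and, with probability at least $1-\delta$, returns $\hat\theta$ with $\operatorname{sign}(z^\top\hat\theta)=\operatorname{sign}(u_z)$ for all $z$.

We write $\tau$ for the number of labels used and assume $\delta\le1/4$. Call $v\in\mathbb R^d$ a *flip* if $\operatorname{sign}(u_z+z^\top v)\ne\operatorname{sign}(u_z)$ for some arm $z$. Let $\mathrm{kl}(u,t)=\mathrm{KL}(\mathrm{Bern}(\psi(u))\,\|\,\mathrm{Bern}(\psi(t)))$ and $K_w(v)=\sum_xw_x\mathrm{kl}(u_x,u_x+x^\top v)$. The two characteristics of Zhao and Jun are
$$\frac1{T^\star}=\max_{|\lambda|=1}\ \inf_{v\text{ flip}}K_\lambda(v),\qquad \rho^*=\min_{|\lambda|=1}\max_z\frac{\|z\|^2_{V(\nu\lambda)^{-1}}}{u_z^2}.$$
The first objective is upper semicontinuous, so it has a maximizer $\lambda^\star$. We use the standard facts
$$\tfrac14e^{-|u|}\le\psi'(u)\le e^{-|u|},\qquad \psi'(u+y)\le e^{|y|}\psi'(u),\qquad \mathrm{kl}(u,u+y)=y^2\!\int_0^1(1-s)\psi'(u+sy)\,ds.\tag{2}$$

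### 3.1 Confidence Intervals

We avoid maximum likelihood. A *race* on arm $x$ queries $x$ until both labels have appeared. The learner stamps successive labels with the arrival times of a rate-one Poisson process that it simulates. If $t_0$ and $t_1$ are the stamps of the first $0$ and the first $1$, the race outputs $Y=\log(t_0/t_1)$.

**Lemma 1.** We have $Y=x^\top\theta^*+\xi$, where $\xi$ is standard logistic. In particular, $\mathbb E\xi^2=\pi^2/3$ and $\mathbb Ee^{a\xi}\le e^{2a^2}$ for $|a|\le1/2$. The number $K$ of labels in the race satisfies $\mathbb EK\le1/\nu_x$ and $\mathbb Ee^{\kappa_0K/2}\le1+\kappa_0/\nu_x$.

Races therefore turn the problem into an exactly linear one with unknown measurement costs. The warm-up estimates these costs. It uses a *spanner*, which is an integer allocation $G$ with $|G|=3d$ and $\|z\|_{V(G)^{-1}}\le1$ for all $z\in\mathcal Z$.

> **Algorithm 1: Warm-up$(r)$.** Race each arm $x$ exactly $rG_x$ times. Return the least-squares estimate $\hat\theta_0$, together with $\hat u_x=x^\top\hat\theta_0$, $\hat\nu_x=e^{-|\hat u_x|}$ and $\Lambda=d/\min_x\hat\nu_x$.

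**Lemma 2.** A spanner exists. Warm-up$(r)$ uses at most $3dr/\kappa_0$ labels in expectation. For $r\ge8\log2n$, its error $\eta=\|\hat\theta_0-\theta^*\|_{\mathcal Z}$ satisfies $\mathbb P(\eta>1)\le2ne^{-r/8}$ and $\mathbb Ee^\eta\le e$.

We call the warm-up *accurate* if $\eta\le1$. In that case (2) gives
$$\nu/3\le\hat\nu\le11\nu.\tag{3}$$

For an allocation $m$, its *random rounding* $N$ has independent entries $N_x\in\{\lfloor m_x\rfloor,\lceil m_x\rceil\}$ with means $m_x$. Note that $\operatorname{Var}N_x\le m_x$. The procedure Probe$(w)$ draws a random rounding $N$ of $\hat\nu w$, races each arm $N_x+G_x$ times, and returns the least-squares estimate from these races. Put
$$s_z(w)=\|z\|_{V(\hat\nu w+G)^{-1}}.$$

**Lemma 3.** Given any $\hat\nu$ and $w$, the output $\hat\theta$ of Probe$(w)$ is unbiased, and $\mathbb E(z^\top\hat\theta-u_z)^2\le7s_z(w)^2$ for every arm $z$.

Lemmas 1–3 are proved in Appendix A.1.

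### 3.2 Intuition

Elimination treats one margin scale at a time, and each scale may cost as much as the whole problem. This is the source of the factor $\ell^*$.

We choose designs without reference to the margins. Given weights on the arms, there is a design that serves most of the weight almost as well as any fixed competitor, including the unknown optimal design. One probe with this design classifies most of the weight at constant confidence. We then double the weights of the arms it failed to classify and repeat. The same $O(\log(n/\delta))$ rounds both cover all arms and amplify the confidence.

## 4 Active Preference Learning via Fair Designs

### 4.1 Fair Allocation

Let $\omega$ be a probability vector on $\mathcal Z$ and let $R>0$. The *fair design* minimizes $\sum_z\omega_z\log s_z(w)$ over $|w|\le R$. This is a convex program.

**Lemma 4.** If $\hat\nu\ge c\nu$ with $c>0$, the fair design $w$ satisfies $\sum_z\omega_z\,s_z(w)^2/u_z^2\le\rho^*/(cR)$.

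### 4.2 Algorithm Design with Unknown $\theta^*$

> **Algorithm 2.** Run Warm-up$(\lceil8\log(8n/\delta)\rceil)$. For epochs $k=1,2,\dots$, put $R=2^k\Lambda$ and $J_k=\lceil8\log_2(8nk^2/\delta)\rceil$, and do the following.
>
> 1. Repeat for $J_k$ rounds:
>    - Set $\omega_z\propto2^{a_z}$, where $a_z$ counts the abstentions of $z$ so far in this epoch.
>    - Compute the fair design $w$ for $(\omega,R)$ and let $\hat\theta=$ Probe$(w)$.
>    - Arm $z$ votes $\operatorname{sign}(z^\top\hat\theta)$ if $|z^\top\hat\theta|>14s_z(w)$, and abstains otherwise.
> 2. If every arm abstained fewer than $J_k/4$ times, stop. By linear programming, return a parameter that agrees with every arm's majority vote in this epoch, or an arbitrary parameter if none exists.

**Theorem 1 (Correctness and label complexity).** Algorithm 2 is $\delta$-PAC. With probability at least $1-\delta$, it is correct and
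$$\tau\le C\Big(\rho^*+\frac d{\kappa_0}\Big)\log\frac{n\ell_\circ}\delta .$$

Lemma 4 and Theorem 1 are proved in Appendix A.2. Compared with (1), the factors $\ell^*$ and $\gamma(d)$ have disappeared, as have the terms $\rho_0$ and $\ell^*d^2$.

### 4.3 Near-optimality without Bounded Logits

Zhao and Jun proved $\rho^*\le T^\star/(8\psi'(B))$ when all logits are at most $B$ in absolute value. The multiplicative loss can be made additive.

**Theorem 2.** On every instance,
$$\rho^*\le T^\star+3d/\kappa_0,\qquad T^\star\le e\,(\rho^*+3d/\kappa_0),\qquad \ell_\circ\le C\log(e+1/\Delta).$$

The proof is in Appendix A.3. Thus $\rho^*$ can be replaced by $T^\star$ in Theorem 1. When $T^\star\ll d/\kappa_0$, however, the coefficient of $\log(1/\delta)$ is still too large. For a single arm with a large logit $B$, for example, $T^\star$ is close to $1/\log2$ while $\rho^*\ge e^B/B^2$. To remove this loss we must go beyond Fisher information.

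## 5 An Algorithm Matching the Lower Bound

Fix the outcome of a warm-up. Replacing $x$ by $-x$ and swapping its labels does not change the problem, so we orient the arms to have $\hat u_x\ge0$. Call $x$ *saturated* if $\hat u_x\ge4$. With $h(y)=\min\{y^2,|y|\}$, define
$$\phi_x(y)=h(y)+\mathbf 1\{x\text{ saturated}\}\,(e^{-y}-e^{11})_+,\qquad F_w(v)=\sum_xw_x\hat\nu_x\,\phi_x(x^\top v).$$
The function $F_w$ is an observable substitute for $K_w$. Its first part measures the information in races. Its second part measures the extra information in raw labels when a nearly deterministic arm moves toward a tie. For $z\in\pm\mathcal Z$, put
$$D_z(w)=\sup\{-z^\top v:F_w(v)\le2\}\in[0,\infty],\qquad W_z(w)=D_z(w)+s_z(w).$$
Both are nonincreasing in $w$. Call $w$ *sufficient* if $D_z(w)<u_z$ for all $z\in\pm\mathcal Z$ with $u_z=z^\top\theta^*>0$.

The algorithm first searches for a sufficient allocation by boosting, with a lottery in place of the fair design. Let $\mathcal W_R$ be the finite set of allocations with entries in $(R/n)\mathbb Z$ and $|w|\le2R$.

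**Lemma 5 (Lottery).** For every probability vector $\omega$ on $\mathcal Z$, there is a random allocation $w$ with $|w|\le94R$ such that, for all $w'\in\mathcal W_R$,
$$\sum_z\omega_z\,\mathbb P\big(W_z(w)>W_z(w')\ \text{ or }\ W_{-z}(w)>W_{-z}(w')\big)\le1/24 .$$

It then verifies the signs at the required confidence. Throughout this section, $r=\lceil100\log2n\rceil$, which does not depend on $\delta$.

**Lemma 6 (Verification).** Let $w$ be any allocation chosen after Warm-up$(r)$, possibly using further labels, and let $\beta\le1/20$. There is a procedure Verify$(w,\beta)$ that returns a set $\mathcal C\subseteq\mathbb R^d$ such that, with probability at least $1-\beta$, both of the following hold.

- (a) $\theta^*\in\mathcal C$.
- (b) If the warm-up is accurate and $w$ is sufficient, then every member of $\mathcal C$ classifies all arms correctly.

Given $w$ and an accurate warm-up, the procedure uses at most $C(|w|\log(2n/\beta)+\kappa_0^{-1}d\log2n)$ labels in expectation.

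The difficulty is that the warm-up may fail with probability much larger than $\beta$. We show that it nevertheless yields a list of $\mathrm{poly}(1/\beta)$ candidates, one of which is close to $\theta^*$ in every logit except with probability $\beta/4$. The size of the list does not depend on $d$, so a union bound over it costs only a constant factor.

> **Algorithm 3.** Run Warm-up$(r)$ to obtain $\Lambda$, which then stays fixed. For stages $i=1,2,\dots$, put $\beta_i=\delta/(10i^2)$ and $L_i=\log(2n/\beta_i)$. Run Attempt$(2^i\Lambda/L_i,\beta_i)$, aborting it if it asks for more than $2C_32^i\Lambda$ labels. Stop when an attempt returns a parameter.
>
> **Attempt$(R,\beta)$.**
>
> 1. Run a fresh Warm-up$(r)$, which defines $\hat\nu$, $s_z$, $D_z$ and $W_z$.
> 2. For $t=1,\dots,J$, where $J=\lceil8\log_2(40n)\rceil$:
>    - Set $\omega_z\propto2^{a_z}$, where $a_z$ counts the earlier rounds in which $z$ was not settled.
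>    - Draw $w_t$ from Lemma 5. Let $\hat\theta$ be the average of $672$ independent runs of Probe$(w_t)$.
>    - Arm $z$ is *settled* in this round if $y^\top\hat\theta\ge D_y(w_t)+s_z(w_t)/2$ for $y=z$ or $y=-z$.
> 3. Put $\bar w=\frac2J\sum_tw_t$ and $\mathcal C=$ Verify$(\bar w,\beta)$. If $\mathcal C$ is nonempty and all its members give the same nonzero signs to the arms, return one of them.

The constant $C_3$ is specified in Appendix A.6.

**Theorem 3 (Main result).** Algorithm 3 is $\delta$-PAC, and on every instance
$$\mathbb E\tau\le C\Big(T^\star\log\frac{n\ell_\circ}\delta+\frac d{\kappa_0}\log2n\Big).$$

The proofs are in Appendices A.4–A.6. By Theorem 2, this bound is never more than a constant times (1). It is within an absolute constant of the instance-wise lower bound as soon as
$$\log(1/\delta)\ge\Big(1+\frac d{\kappa_0T^\star}\Big)\log2n+\log\ell_\circ .$$

## 6 Lower Bounds

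The term $T^\star\log(1/\delta)$ is necessary on every instance. Each of the other terms is necessary on some family of instances.

**Theorem 4.** Every $\delta$-PAC strategy with $\delta\le1/4$ satisfies the following.

- (a) Let $\mathcal Z=\{e_1,\dots,e_n\}$ with $n\ge3$, and let $0<\varepsilon\le1$. For some $\theta^*\in\{\pm\varepsilon\}^n$ we have $\mathbb E\tau\ge T^\star(\log n-1)/11$. Here $d/\kappa_0\le\varepsilon^2T^\star$.
- (b) For $\mathcal Z=\{1\}$, we have $\limsup_{\theta^*\to0}\mathbb E\tau/(T^\star\log\ell_\circ)>0$.
- (c) For all integers $k\ge2$ and $b\ge1$, there is a pool with $d=b(k^2-k+1)$ and $n=bk^k$, and a parameter with $\kappa_0=\psi'(k-\frac12)$, $\Delta=\frac12$ and $T^\star\le35d$, for which
$$\mathbb E\tau\ge\frac{d\,e^k}{160k^2}=\Omega\Big(\frac{d}{\kappa_0\log^2(1/\kappa_0)}\Big).$$

Part (a) is a standard type of bound for thresholding, and part (b) is Farrell's (1964) theorem. Part (c) shows that no bound of the form $T^\star\,\mathrm{polylog}(n,1/\Delta,1/\kappa_0,1/\delta)$ is possible. The proofs are in Appendix B.

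## 7 Conclusion

The KL characteristic determines the label complexity of active preference learning up to an absolute constant and explicit terms that do not depend on $\delta$. No bound on the logits is needed.

Some limitations remain. Our constants are large, and we do not claim that Algorithm 3 is computationally efficient. The $\delta$-free terms are shown to be necessary only in the worst case, and for $(d/\kappa_0)\log 2n$ a logarithmic gap remains. It would be interesting to characterize this last cost for each individual pool.

# Appendix

## A Proofs

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $p=\psi(u_x)$. By Poisson thinning, $t_1$ and $t_0$ are independent exponentials with rates $p$ and $1-p$. Hence
$$\mathbb P(Y\le y)=\frac{1-p}{1-p+pe^{-y}}=\psi(y-u_x).$$
The logistic moment generating function is $\pi a/\sin\pi a$. Its logarithm is a power series in $a^2$ with positive coefficients and no constant term. For $|a|\le1/2$ it is therefore at most $4a^2\log(\pi/2)\le2a^2$.

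Group the labels into consecutive pairs. The index $K'$ of the first discordant pair is geometric with success probability $2\nu_x$, and $K\le2K'$. Thus $\mathbb EK\le1/\nu_x$ and
$$\mathbb Ee^{\kappa_0K/2}\le\Big(1-\frac{1-e^{-\kappa_0}}{2\nu_x}\Big)^{-1}\le\Big(1-\frac{\kappa_0}{2\nu_x}\Big)^{-1}\le1+\frac{\kappa_0}{\nu_x}.\qquad\square$$

**Proof of Lemma 2.** Start with any spanning multiset $G$ of $3d$ arms, and write $V=V(G)$. The values $\|x\|^2_{V^{-1}}$ sum to $d$ over $G$, so one of them is at most $1/3$. If some arm has $\|z\|_{V^{-1}}>1$, swap it for that $x$. This multiplies $\det V$ by
$$(1-\|x\|^2_{V^{-1}})(1+\|z\|^2_{V^{-1}})+(x^\top V^{-1}z)^2>4/3 .$$
There are finitely many multisets, so the process ends at a spanner.

The label bound follows from Lemma 1. For each arm, $z^\top(\hat\theta_0-\theta^*)=\sum_ib_i\xi_i$ with $b_i=z^\top(rV)^{-1}x_i$, where $i$ runs over the races. Here $|b_i|\le1/r$ and $\sum_ib_i^2\le1/r$. Summing the moment bound of Lemma 1 over $z\in\pm\mathcal Z$ gives $\mathbb Ee^{r\eta/4}\le2ne^{r/8}$. Markov's inequality gives the tail bound, and Jensen's inequality gives $\mathbb Ee^\eta\le(2n)^{4/r}e^{1/2}\le e$. $\square$

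**Proof of Lemma 3.** Put $m=\hat\nu w$, $V=V(m+G)$ and $\bar V=V(N+G)$. Given $N$, the estimate $z^\top\hat\theta$ is unbiased with variance $\frac{\pi^2}3\|z\|^2_{\bar V^{-1}}$. Let $y=V^{-1}z$ and $g=z-\bar Vy=\sum_x(m_x-N_x)(x^\top y)x$. Then
$$\|z\|^2_{\bar V^{-1}}=y^\top\bar Vy+2y^\top g+\|g\|^2_{\bar V^{-1}}.$$
The first term has mean $s_z(w)^2$ and the second has mean zero. The third is at most $\|g\|^2_{V(G)^{-1}}$. By independence and the spanner property, its mean is at most $\sum_xm_x(x^\top y)^2\le s_z(w)^2$. Finally, $2\pi^2/3<7$. $\square$

### A.2 Proof of Theorem 1

**Proof of Lemma 4.** The function
$$f_z(w)=s_z(w)^{-2}=\min\{v^\top V(\hat\nu w+G)v:z^\top v=1\}$$
is positive, smooth and concave. The fair design maximizes $\sum_z\omega_z\log f_z$. For any feasible $w'$, concavity and first-order optimality give
$$\sum_z\omega_z\frac{f_z(w')-f_z(w)}{f_z(w)}\le\sum_z\omega_z\frac{\langle\nabla f_z(w),w'-w\rangle}{f_z(w)}\le0.$$
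Thus $\sum_z\omega_zs_z(w)^2/s_z(w')^2\le1$. Take $w'=R\lambda$, where $\lambda$ attains $\rho^*$. Then $s_z(w')^2\le\rho^*u_z^2/(cR)$, which proves the claim. $\square$

**Lemma 7 (Boosting).** Let $I_{z,t}\in\{0,1\}$, for $z\in\mathcal Z$, be adapted to a filtration $(\mathcal F_t)$. Put $a_{z,t}=\sum_{s\le t}I_{z,s}$ and $\omega_{z,t}\propto2^{a_{z,t-1}}$. Suppose $\mathbb E[\sum_z\omega_{z,t}I_{z,t}\mid\mathcal F_{t-1}]\le1/12$ for all $t$. Then
$$\mathbb P\big(\max_za_{z,J}\ge J/4\big)\le n2^{-J/8}.$$
In particular, this holds if each $I_{z,t}$ has conditional mean at most $1/12$.

*Proof.* The potential $\Phi_t=\sum_z2^{a_{z,t}}$ satisfies $\Phi_t=\Phi_{t-1}(1+\sum_z\omega_{z,t}I_{z,t})$. Hence $\mathbb E\Phi_J\le n(13/12)^J\le n2^{J/8}$. Apply Markov's inequality. $\square$

**Correctness.** Condition on the warm-up. Say that $z$ is *missed* in a round if $|z^\top\hat\theta-u_z|>14s_z(w)$. By Lemma 3 and Chebyshev's inequality, this has conditional probability at most $1/28$. By Lemma 7, except with probability $\sum_k\delta/(8k^2)\le\delta/4$, every arm is missed fewer than $J_k/4$ times in every epoch $k$. A wrong vote is a miss. So in the stopping epoch, each arm votes correctly in more than half of the rounds. The linear program is then feasible, since $\theta^*$ has the required signs, and the output is correct.

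**Stopping.** Let $c>0$ satisfy $\hat\nu\ge c\nu$. An arm that abstains without being missed has $|u_z|\le28s_z(w)$. By Lemma 4, such arms have total weight at most $784\rho^*/(cR)$. This is at most $1/24$ once $3cR\ge2^{16}\rho^*$. Since $1/28+1/24<1/12$, Lemma 7 shows that each such epoch stops with conditional probability at least $1-\delta/8$. In particular, the algorithm stops almost surely.

**Label complexity.** The warm-up is accurate except with probability $\delta/4$. In that case we may take $c=1/3$, and $d/(11\kappa_0)\le\Lambda\le3d/\kappa_0$. Let $k^*$ be the first $k\ge1$ with $2^k\Lambda\ge2^{16}\rho^*$. Except with probability $\delta/8$, the algorithm stops by epoch $k^*$. We have $2^{k^*}\Lambda\le C(\rho^*+d/\kappa_0)$, and Theorem 2 gives $k^*\le C\ell_\circ$.

A random rounding satisfies $\mathbb E(1+a)^{N_x}\le e^{am_x}$ for $a\ge0$. By Lemma 1 and (3), the number $K$ of labels in a round of epoch $k$ therefore obeys
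$$\mathbb E[e^{\kappa_0K/2}\mid\text{past}]\le\exp\Big(\kappa_0\sum_x\frac{\hat\nu_xw_x+G_x}{\nu_x}\Big)\le\exp(C\kappa_02^k\Lambda).$$
Multiply these bounds over the rounds and apply Markov's inequality. Except with probability $\delta/8$, epochs $1,\dots,k^*$ use at most
$$C2^{k^*}\Lambda J_{k^*}+2\kappa_0^{-1}\log(8/\delta)$$
labels. In the same way, the warm-up uses at most $C\kappa_0^{-1}d\log(8n/\delta)$ labels except with probability $\delta/8$. All the failure probabilities sum to at most $7\delta/8$, and $J_{k^*}\le C\log(n\ell_\circ/\delta)$. $\square$

### A.3 Proof of Theorem 2

Let $w^G_x=G_x/\nu_x$, so that $|w^G|\le3d/\kappa_0$. If $w\ge w^G$ and $\|v\|_{V(\nu w)}\le1$, then $\|v\|_{\mathcal Z}\le1$ by the spanner property. For such $v$, (2) gives
$$e^{-1}\|v\|^2_{V(\nu w)}\le K_w(v)\le(e-2)\|v\|^2_{V(\nu w)}.\tag{4}$$

First take $w=T^\star\lambda^\star+w^G$. Every flip has $K_w(v)\ge1>e-2$, so the ellipsoid $\|v\|_{V(\nu w)}\le1$ contains no flip. Hence $\|z\|_{V(\nu w)^{-1}}\le|u_z|$ for all $z$, and $\rho^*\le|w|$.

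Next take $w=\rho^*\lambda+w^G$, where $\lambda$ attains $\rho^*$. Then $\|z\|_{V(\nu w)^{-1}}\le|u_z|$ for all $z$, so every flip has $\|v\|_{V(\nu w)}\ge1$. Shrinking $v$ to norm one does not increase $K_w(v)$. By (4), every flip has $K_w(v)\ge1/e$, and so $T^\star\le e|w|$.

Finally, the design $G/(3d)$ shows that $\rho^*\le3d/(\kappa_0\Delta^2)$. Hence $\kappa_0T^\star/d\le3e(1+\Delta^{-2})$. $\square$

### A.4 Finding a Sufficient Allocation

**Proof of Lemma 5.** This is the stable-lottery argument of Cheng et al. (2020) and Jiang et al. (2020). Consider the finite zero-sum game in which we choose a sum $w$ of $47$ members of $\mathcal W_R$ and an opponent chooses $w'\in\mathcal W_R$. Our loss is the $\omega$-weight of the arms for which the event in the lemma occurs.

Against any mixed strategy of the opponent, draw our $47$ summands independently from that same strategy. By monotonicity, $W_y(w)>W_y(w')$ forces $w'$ to be the unique minimizer of $W_y$ among $48$ exchangeable draws. This has probability at most $1/48$ for each of $y=z$ and $y=-z$. The minimax theorem completes the proof. $\square$

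**Lemma 8.** There is an absolute constant $C_1\ge1$ with the following property. If the warm-up is accurate and $w\ge C_1T^\star\lambda^\star$, then $W_z(w)\le u_z$ for every $z\in\pm\mathcal Z$ with $u_z>0$.

*Proof.* We first show that, for $y\in\mathbb R$ and $|a|\le1$,
$$\mathrm{kl}(u_x,u_x+y+a)\le C\hat\nu_x(\phi_x(y)+a^2).\tag{5}$$
Put $t=y+a$. Since $\sqrt h$ is subadditive, $h(t)\le2h(y)+2a^2$.

If $x$ is not saturated, then $\hat\nu_x\ge e^{-4}$ and $\mathrm{kl}(u_x,u_x+t)\le\min\{t^2/8,|t|\}\le h(t)$, which gives (5).

If $x$ is saturated, (2) gives
$$\mathrm{kl}(u_x,u_x+t)\le e^{-u_x}(e^{-t}-1+t)\le e\hat\nu_x(e^{-t}-1+t).$$
For $y\ge-12$ we have $t\ge-13$, so the last bracket is at most $Ch(t)$. For $y<-12$ it is at most $e^{1-y}\le C(e^{-y}-e^{11})$. This proves (5).

Now suppose $F_w(v)\le2$ and $\|g\|_{V(\hat\nu w+G)}\le1$. Then $\|g\|_{\mathcal Z}\le1$, and (5) gives $K_w(v+g)\le3C$. Put $C_1=3C+1$. Every flip has $K_w\ge C_1$, so $v+g$ is not a flip. Hence $-z^\top v-z^\top g<u_z$. Take the supremum over $v$ and $g$. $\square$

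**Lemma 9.** Suppose that $R\ge C_1T^\star$ and that the warm-up of Attempt$(R,\beta)$ is accurate. Then $\bar w$ is sufficient with conditional probability at least $19/20$.

*Proof.* Say now that $z$ is *missed* in round $t$ if $|z^\top\hat\theta-u_z|\ge s_z(w_t)/2$. By Lemma 3, this has conditional probability at most $28/672=1/24$.

Round the entries of $R\lambda^\star$ up to multiples of $R/n$ to obtain $w'\in\mathcal W_R$. Let $y\in\{z,-z\}$ be the orientation with $u_y>0$. If $z$ is not missed and $W_y(w_t)\le W_y(w')$, then Lemma 8 gives
$$y^\top\hat\theta>u_y-s_z(w_t)/2\ge D_y(w_t)+s_z(w_t)/2,$$
so $z$ is settled. By Lemma 5, the expected weight of the unsettled arms is therefore at most $1/12$.

Apply Lemma 7 once to the misses and once to the unsettled rounds. With probability at least $19/20$, each arm is both settled and not missed in more than $J/2$ rounds. In such a round, the orientation $y$ that passes the test satisfies $u_y>D_y(w_t)\ge0$, so it is the positive orientation.

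Let $D<u_y$ be the largest value of $D_y(w_t)$ over these rounds. If $-y^\top v>D$, then $F_{w_t}(v)>2$ in each of them. Since $F_w$ is nonnegative and linear in $w$, it follows that $F_{\bar w}(v)>2$. Thus $D_y(\bar w)\le D<u_y$. $\square$

### A.5 Proof of Lemma 6

We use two published inequalities. Let $B_p$ denote the unit ball of $\ell_p$.

**(T)** (Talagrand's inequality, in the form of Maurey, 1991.) Let $\mu_0$ be a finite product of the density $\frac12e^{-|t|}$. For every Borel set $A$ and every $t>0$,
$$\mu_0(A+6\sqrt tB_2+9tB_1)\ge1-e^{-t}/\mu_0(A).$$

**(P)** (Bernstein's inequality in Hilbert space; Pinelis, 1994.) Let $X_i$ be independent centered vectors with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

**Lemma 10 (A short list).** From the output of Warm-up$(r)$ one can form a list $\mathcal L\subset\mathbb R^d$ of at most $2(8/\beta)^{54}$ points such that
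$$\mathbb P\big(\min_{\theta'\in\mathcal L}\|\theta'-\theta^*\|_{\mathcal Z}\le3\big)\ge1-\beta/4.$$

*Proof.* We adapt the shifting proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Write $\hat\theta_0-\theta^*=P\xi$, where $P$ is a known matrix and $\xi$ has the product logistic law $\mu$, with density $p$. The set $U=\{\xi:\|P\xi\|_{\mathcal Z}\le1\}$ is symmetric, and $\mu(U)\ge1/2$ by Lemma 2.

Put $t=\log(8/\beta)$ and $Q=12\sqrt tB_2+18tB_1$. The bijection $s\mapsto\operatorname{sign}(s)\log(2e^{|s|}-1)$ is $2$-Lipschitz and, applied to each coordinate, carries $\mu_0$ to $\mu$. Therefore (T) gives $\mu(U+Q)\ge1-2e^{-t}=1-\beta/4$.

The function $\log\psi'$ is $1$-Lipschitz and has second derivative at least $-1/2$. Let $q=q'+q''$ with $\|q'\|_2\le12\sqrt t$ and $\|q''\|_1\le18t$. By the symmetry of $U$ and the AM–GM inequality,
$$\mu(q+U)\ge e^{-\|q''\|_1}\int_U\sqrt{p(\xi+q')p(\xi-q')}\,d\xi\ge e^{-\|q''\|_1-\|q'\|_2^2/4}\mu(U)\ge\tfrac12e^{-54t}.$$
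Let $\mathcal N\subseteq Q$ be a maximal set whose images under $P$ are pairwise more than $2$ apart in $\|\cdot\|_{\mathcal Z}$. The sets $q+U$, for $q\in\mathcal N$, are disjoint, so $|\mathcal N|\le2e^{54t}$. By maximality, every point of $P(U+Q)$ is within $3$ of $P\mathcal N$. Take $\mathcal L=\hat\theta_0-P\mathcal N$. $\square$

The next lemma converts fractional numbers of races into integers, with an additive overhead that does not depend on the confidence. Define
$$\mathcal B_M(m)=\Big\{\sum_xm_xa_xx:\ \max_x|a_x|\le1,\ \sum_xm_xa_x^2\le M\Big\}.$$
This set is compact, convex and symmetric. It increases with $m$: if $m\le m'$, replace $a_x$ by $a_xm_x/m'_x$.

**Lemma 11 (Rounding).** Let $M\ge r$, let $c\in(0,\infty)^{\mathcal Z}$, and fix at most $2n$ vectors in $\mathcal B_M(m)$. There is an integer allocation $N$ with $c^\top N\le4c^\top m$ such that all these vectors lie in $5\mathcal B_M(N+rG)$.

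*Proof.* We correct the rounding error repeatedly, in the spirit of the golfing scheme of Gross (2011). Let $N^0$ be a random rounding of $m$. Put $V=V(m/2+rG)$, so that $\|x\|^2_{V^{-1}}\le1/r$ for every arm. For each given vector $\zeta=\sum_xm_xa_xx$, let $g=\sum_x(m_x-N_x^0)a_xx$. Apply (P) to the following events, where $y$ ranges over $\mathcal Z$.

| Bad event | $b$ | $\sigma^2$ | Probability at most |
|---|---|---|---|
| $\sum_x(N^0_x-m_x)a_x^2\ge3M$ | $1$ | $M$ | $2e^{-9M/4}$ |
| $\lvert y^\top V^{-1}g\rvert\ge1/2$ | $1/r$ | $2/r$ | $2e^{-3r/52}$ |
| $\lVert g\rVert_{V^{-1}}\ge\sqrt M/2$ | $r^{-1/2}$ | $M/r$ | $2e^{-3r/28}$ |

The second row uses $V(m)\preceq2V$, and the third uses $M\ge r$. There are at most $2n(n+2)$ events, with total probability at most $4n(n+2)e^{-r/18}<1/2$. Also, $\mathbb P(c^\top N^0>2c^\top m)\le1/2$. Fix an outcome that avoids all these events.

By the first row, $\zeta-g\in2\mathcal B_M(N^0)$. With $a'_y=y^\top V^{-1}g$, we have
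$$g=\sum_y(m_y/2+rG_y)a'_yy,\qquad |a_y'|\le\tfrac12,\qquad\sum_y(m_y/2+rG_y)a_y'^2=\|g\|^2_{V^{-1}}\le M/4.$$
Hence
$$\zeta\in2\mathcal B_M(N^0)+\tfrac12\mathcal B_M(rG)+\tfrac12\zeta^1\quad\text{for some }\zeta^1\in\mathcal B_M(m/2).$$
Repeat this step with $m/2$ and the vectors $\zeta^1$, and so on. We obtain integer allocations $N^j$ with $c^\top N^j\le2^{1-j}c^\top m$. Only finitely many are nonzero, and $N=\sum_jN^j$ has the required cost. The remainders $2^{-j}\zeta^j$ tend to zero, and $\frac52\sum_{j\ge0}2^{-j}=5$. Convexity and closedness give $\zeta\in5\mathcal B_M(N+rG)$. $\square$

**The procedure Verify.** Put $M=C_2\log(2n/\beta)$, with $C_2$ large enough that $M\ge r$ and
$$4ne^{-M/800}+4(8/\beta)^{54}e^{-M/80}\le3\beta/4.\tag{6}$$
All labels requested below are fresh.

*Step 1: choose linear functionals.* Put $m=\hat\nu w$ and define the convex sets
$$A=\{v:\zeta^\top v\le1\ \text{for all }\zeta\in\mathcal B_1(m)\},\qquad E=\Big\{v:\sum_{x\text{ saturated}}m_x(e^{-x^\top v}-e^{11})_+\le1\Big\}.$$
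Every $v\in A$ has $H:=\sum_xm_xh(x^\top v)\le1$. To see this, let $a_x$ be $x^\top v$ clipped to $[-1,1]$, so that $\sum_xm_xa_x^2\le H=\sum_xm_xa_xx^\top v$. If $H>1$, then $\zeta=H^{-1/2}\sum_xm_xa_xx$ lies in $\mathcal B_1(m)$ and $\zeta^\top v=\sqrt H>1$, a contradiction.

It follows that $F_w\le2$ on $A\cap E$. So for each $z\in\pm\mathcal Z$, the convex set $E_z=\{v\in E:-z^\top v>D_z(w)\}$ is disjoint from $A$.

If $E_z$ is empty, put $\zeta_z=0$. Otherwise, since $0$ is interior to $A$, separation gives $\zeta_z$ with $\zeta_z^\top v\le1$ on $A$ and $\zeta_z^\top v\ge1$ on $E_z$. By the bipolar theorem, $\zeta_z\in\mathcal B_1(m)$. In both cases,
$$v\in E\ \text{ and }\ \zeta_z^\top v<1\quad\Longrightarrow\quad-z^\top v\le D_z(w).\tag{7}$$

*Step 2: estimate them by races.* Apply Lemma 11 to the vectors $M\zeta_z\in\mathcal B_M(Mm)$, with $c_x=1/\hat\nu_x$. Race each arm $N_x+rG_x$ times, obtaining pairs $(x_i,Y_i)$. For each $z$ we can write $M\zeta_z=5\sum_ia_ix_i$ with $|a_i|\le1$ and $\sum_ia_i^2\le M$, where the coefficients are fixed before the races. Put $\hat\zeta_z=\frac5M\sum_ia_iY_i$. Lemma 1 and a Chernoff bound with parameter $1/40$ give
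$$\mathbb P\big(|\hat\zeta_z-\zeta_z^\top\theta^*|\ge\tfrac12\big)\le2e^{-M/800}.\tag{8}$$

*Step 3: count rare labels.* Query each arm $x$ an independent $\mathrm{Poisson}(Mw_x)$ number of times. For $\theta'\in\mathcal L$, put
$$S(\theta')=\{x\text{ saturated}:x^\top\theta'\le\hat u_x-7\}.$$
For a set $S$ of arms, let $q_S(\theta)=\sum_{x\in S}w_x\psi(-x^\top\theta)$, and let $M\hat q_S$ be the number of zeros seen on $S$ in this step. This count is Poisson with mean $Mq_S(\theta^*)$.

If $X$ is Poisson with mean $\lambda$, Markov's inequality applied to $2^X$ and to $e^{-X}$ gives $\mathbb P(X\ge2\lambda+y)\le e^{-y/2}$ and $\mathbb P(\lambda\ge2X+y)\le e^{-y/2}$ for $y\ge0$. So for each $S=S(\theta')$, except with probability $2e^{-M/80}$,
$$q_S(\theta^*)\le2\hat q_S+\tfrac1{40}\qquad\text{and}\qquad\hat q_S\le2q_S(\theta^*)+\tfrac1{40}.\tag{9}$$

*Output.* Let $\mathcal C$ be the set of all $\theta$ that satisfy both of the following conditions.

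- (i) $|\zeta_z^\top\theta-\hat\zeta_z|<1/2$ for all $z\in\pm\mathcal Z$.
- (ii) Some $\theta'\in\mathcal L$ has $\|\theta-\theta'\|_{\mathcal Z}\le3$ and $q_{S(\theta')}(\theta)\le2\hat q_{S(\theta')}+1/40$.

**Cost.** Given an accurate warm-up, (3) and Lemma 11 bound the expected number of labels by $44M|w|+3dr/\kappa_0$ in Step 2. Step 3 uses $M|w|$ labels in expectation.

**Part (a).** Consider the event that the list contains a point within $3$ of $\theta^*$, none of the deviations in (8) occurs, and (9) holds for every $\theta'\in\mathcal L$. The bounds for (8) and (9) hold conditionally on the entire past, whether or not the warm-up is accurate. By Lemma 10 and (6), the event has probability at least $1-\beta$. On this event, $\theta^*\in\mathcal C$.

**Part (b).** Work on the same event, and assume that the warm-up is accurate and $w$ is sufficient. Every saturated arm then has $u_x\ge3$. Let $\theta=\theta^*+v\in\mathcal C$, take $\theta'$ as in (ii), and put $S=S(\theta')$.

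For $x\in S$ we have $x^\top\theta\le\hat u_x-4\le u_x-3$. Therefore
$$\frac{\psi(-x^\top\theta)}{\psi(-u_x)}\ge\frac{1+e^{u_x}}{1+e^{u_x-3}}\ge\frac{e^3}2>8.$$
Together with (ii) and (9), this gives $q_S(\theta)\le4q_S(\theta^*)+\frac3{40}\le\frac12q_S(\theta)+\frac3{40}$. Hence $q_S(\theta)\le3/20$. For saturated $x\notin S$, we have $x^\top\theta>\hat u_x-10$, and so $x^\top v>-11$.

Suppose that $v$ is a flip. Let $\alpha\in(0,1]$ be the smallest value for which $\theta^*+\alpha v$ has a zero margin. For $x\in S$, the number $t_x=u_x+\alpha x^\top v$ satisfies $t_x\ge0$ and $t_x\ge x^\top\theta$. Thus
$$\hat\nu_xe^{-\alpha x^\top v}\le e\cdot e^{-t_x}\le2e\,\psi(-t_x)\le2e\,\psi(-x^\top\theta).$$
Saturated arms outside $S$ contribute nothing to the sum defining $E$ at $\alpha v$. That sum is therefore at most $2e\cdot3/20<1$, so $\alpha v\in E$.

Both $\theta$ and $\theta^*$ satisfy (i), so $\zeta_z^\top(\alpha v)<1$ for all $z$. By (7) and sufficiency, $-z^\top(\alpha v)\le D_z(w)<u_z$ for every $z\in\pm\mathcal Z$ with $u_z>0$. Then $\theta^*+\alpha v$ has no zero margin, a contradiction. $\square$

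### A.6 Proof of Theorem 3

**Correctness.** An attempt can return a wrong parameter only if $\theta^*\notin\mathcal C$. By Lemma 6, this has probability at most $\beta_i$ in stage $i$, and aborting cannot create an error. Finally, $\sum_i\beta_i\le\delta$.

**One attempt.** We always have $|w_t|\le94R$ and $|\bar w|\le188R$. Given an accurate warm-up, each probe uses at most $11\cdot94R+3d/\kappa_0$ labels in expectation. Let $K$ be the number of labels in an attempt that is never aborted. By Lemmas 2 and 6, there is an absolute constant $C_3$ such that
$$\mathbb E\big[K\,\mathbf 1\{\text{accurate}\}\big]\le\frac{C_3}{20}\Big(R\log\frac{2n}\beta+\frac d{\kappa_0}\log2n\Big).$$
Suppose $R\ge C_1T^\star$. Each of the following events has probability at most $1/20$:

- the warm-up is inaccurate (Lemma 2);
- it is accurate but $\bar w$ is not sufficient (Lemma 9);
- the conclusions of Lemma 6 fail;
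- it is accurate but $K>C_3(R\log(2n/\beta)+\kappa_0^{-1}d\log2n)$ (Markov's inequality).

So with probability at least $4/5$, the attempt returns a parameter within this last number of labels.

**Summing over stages.** Condition on the initial warm-up, and let $\eta$ be its error. By (2),
$$e^{-\eta}\frac d{4\kappa_0}\le\Lambda\le e^\eta\frac d{\kappa_0}.$$
Put $X_i=C_1T^\star L_i+\kappa_0^{-1}d\log2n$, and let $i_0$ be the first $i\ge1$ with $2^i\Lambda\ge X_i$. Since $X_{i+1}\le2X_i$, this inequality holds for all $i\ge i_0$. Every such stage has $R\ge C_1T^\star$ and a large enough label cap, so it stops the algorithm with conditional probability at least $4/5$. The expected number of labels in all stages is therefore at most
$$2C_3\Lambda\Big(\sum_{i\le i_0}2^i+\sum_{j\ge1}2^{i_0+j}5^{-j}\Big)\le C2^{i_0}\Lambda\le C(\Lambda+X_{i_0}),$$
where the last step uses the minimality of $i_0$.

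It remains to bound $L_{i_0}$. We have $L_i=L_1+2\log i\le iL_1$ and $X_i\le C_1(T^\star+d/\kappa_0)L_i$. Hence $2^i\Lambda\ge X_i$ as soon as
$$2^i/i\ge4C_1e^\eta(1+\kappa_0T^\star/d)L_1.$$
It follows that $i_0\le C(\eta+\ell_\circ+L_1)$, and so $L_{i_0}\le C(L_1+\log\ell_\circ+\eta)$.

Now take expectations, using $\mathbb Ee^\eta\le e$, $\mathbb E\eta\le1$ and $L_1=\log(20n/\delta)$. Adding the expected cost $3dr/\kappa_0$ of the initial warm-up proves the theorem. $\square$

## B Lower Bounds: Proof of Theorem 4

**Part (a).** Here $T^\star=n/\mathrm{kl}(\varepsilon,0)$, which lies in $[8n/\varepsilon^2,11n/\varepsilon^2]$ by (2). Also $d/\kappa_0\le6n$.

Draw $\theta^*$ uniformly from $\{\pm\varepsilon\}^n$. We may assume $\mathbb E\tau<\infty$. Let $S_i$ be the number of ones minus the number of zeros on arm $i$ at stopping, and put $y_i=\varepsilon|S_i|$. The posterior is a product measure with log odds $\varepsilon S_i$. So the conditional probability of a correct answer is at most
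$$\prod_i\psi(y_i)\le\Big(1+\sum_ie^{-y_i}\Big)^{-1}.$$
The overall success probability is at least $3/4$, so $\sum_ie^{-y_i}\le1$ with probability at least $1/2$. On that event, Jensen's inequality gives $\sum_iy_i\ge n\log n$.

Each query increases $\sum_i\theta_i^*S_i$ by $\varepsilon\tanh(\varepsilon/2)\le\varepsilon^2/2$ in conditional expectation given $\theta^*$. The posterior mean of $\theta^*_i$ is $\varepsilon\tanh(\varepsilon S_i/2)$. Optional stopping and the inequality $y\tanh(y/2)\ge(y-1)_+$ give
$$\frac{\varepsilon^2}2\,\mathbb E\tau\ge\mathbb E\sum_iy_i\tanh(y_i/2)\ge\frac12\,n(\log n-1).$$
Some parameter attains at least this average.

**Part (b).** Farrell (1964, Theorem 1) proves the following for one-parameter exponential families. If a sequential test of the sign of the natural parameter $\theta$ stops almost surely and errs with probability at most $\delta<1/2$ for every $\theta\ne0$, then
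$$\limsup_{\theta\to0}\frac{\theta^2\,\mathbb E_\theta\tau}{\log\log(1/|\theta|)}>0.$$
In our case, $T^\star\sim8/\theta^2$ and $\log\ell_\circ\sim\log\log(1/|\theta|)$ as $\theta\to0$.

**Part (c).** One block consists of the arms $x_a=k^{-1/2}\sum_{j=1}^ke_{j,a_j}\in\mathbb R^{k\times k}$, indexed by words $a\in[k]^k$. They span a space of dimension $k^2-k+1$. For a hidden word $c\in[k]^k$, give arm $a$ the logit $\frac12-\operatorname{dist}(a,c)$, where $\operatorname{dist}$ is the Hamming distance. This is a linear function of $x_a$, because it equals $\sum_j(\frac1{2k}-\mathbf 1\{a_j\ne c_j\})$. Only the arm $c$ is positive.

The pool is the union of $b$ orthogonal blocks, with independent uniform hidden words. The stated values of $d$, $n$, $\kappa_0$ and $\Delta$ follow.

*The bound on $T^\star$.* Let $c^{j\to i}$ be the word $c$ with its $j$th letter replaced by $i$. Under any parameter, the logits $t_a$ of a block satisfy
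$$t_a=t_c+\sum_{j:a_j\ne c_j}(t_{c^{j\to a_j}}-t_c).$$
If $t_c>0$ and all neighbors of $c$ are negative, this formula shows that every $a\ne c$ is negative. So every flip changes the sign of a hidden word or of one of its neighbors. There are exactly $d$ such arms, each with logit $\pm\frac12$. The uniform design on them gives $T^\star\le d/\mathrm{kl}(\frac12,0)\le35d$.

*The bound on $\mathbb E\tau$.* Fix a block. Condition on the strategy's internal randomness, and on the hidden words and label sequences of the other blocks. Consider the fictitious run in which every query to this block is answered with $0$. This run does not depend on $c$, and the real run agrees with it until the first $1$ in the block. For any fixed word $a$,
$$\mathbb E_c\,\psi\big(\tfrac12-\operatorname{dist}(a,c)\big)\le e^{1/2-k}\Big(1+\frac{e-1}k\Big)^k\le10e^{-k}.$$
Put $t=\lfloor e^k/40\rfloor$. With probability at least $3/4$, the real labels of the first $t$ block queries of the fictitious run are all zero. Moreover, the fictitious run identifies $c$ with probability at most $k^{-k}\le1/4$.

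Hence the probability that the real run is correct and makes at most $t$ queries to the block is at most $1/2$. Since $\delta\le1/4$, it makes more than $t$ such queries with probability at least $1/4$. The block therefore costs at least $(t+1)/4\ge e^k/160$ labels on average. Summing over the $b\ge d/k^2$ blocks, and choosing hidden words that attain at least the average, completes the proof. $\square$
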